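# Distribution-Free Adaptive Robust Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known confidence intervals that adapt to the proportion of Huber contamination rely on a parametric clean distribution, and adaptation already fails for a Gaussian mean with unknown variance. We show that independence can replace knowledge of the distribution. Suppose each clean observation has independent coordinates with unknown laws, subject only to a crude variance bound. We determine the locally optimal length of an adaptive interval for any linear functional of the mean, in every dimension. The cost of adaptation is the Gaussian logarithmic rate plus the expected size of the largest summand. When the logarithmic term dominates, the leading constant is the same as for Gaussian data with known variances. If only $k$-wise independence is assumed, the additional cost is exactly of order $k^{-1/2}$.

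## 1 Introduction

Consider $X_1,\dots,X_n\overset{iid}{\sim}(1-\epsilon)N(\theta,\sigma^2)+\epsilon Q$, the contamination model of Huber (1964), with $\sigma$ known and $Q$ arbitrary. Luo and Gao (2024) proved that when $\epsilon$ is unknown, the shortest valid confidence interval for $\theta$ has length of order
$$
\sigma\left(\frac1{\sqrt{\log n}}+\frac1{\sqrt{\log(1/\epsilon)}}\right).\tag{1}
$$
This is slow, but it improves on the length of order $\sigma$ that comes from assuming the worst about $\epsilon$.

Their interval compares extreme sample quantiles with exact Gaussian quantiles, and the same paper shows how fragile the improvement is. It disappears if $\sigma$ is known only up to a factor of two. It also disappears for Laplace or $t$ noise, even when the noise law is given. These results suggest that adaptation requires a light-tailed clean distribution that is known exactly. We ask whether this is so: *can an interval adapt to $\epsilon$ when neither the shape nor the scale of the clean distribution is known?*

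It can, if each observation is a sum of independent parts and the parts are recorded. Examples are a total score with its item scores, or a batch average with its individual measurements. Let the clean law $P$ be any product distribution on $\mathbb R^d$ whose variances sum to at most $B^2$. Let $\theta$ be the sum of its means, and let $\xi_1,\dots,\xi_d$ be its centered coordinates. An outlier may be any vector. Our main result shows that the optimal length at $P$ is of order
$$
E\Big|\sum_j\xi_j\Big|\left(\frac1{\sqrt{\log n}}+\frac1{\sqrt{\log(1/\epsilon)}}\right)+E\max_j|\xi_j|+B\sqrt{\frac1n+\epsilon},\tag{2}
$$
with constants that depend on neither $P$ nor $d$. The lower bound asks only that the variances under $P$ sum to at most $B^2/2$.

The last term of (2) is the usual error of robust estimation under a variance bound. The first is the Gaussian rate (1), now attained with no model for the noise. The middle term is the price of not having a model. For $d=1$ it gives back the impossibility of adaptation, and it disappears from the rate once every summand is small enough. For example, Laplace and finite-variance $t$ coordinates allow the rate (1) as soon as $d$ exceeds a power of $\log n$.

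We prove two refinements. When the first term of (2) dominates, we find the exact leading constant, and knowing that the data are Gaussian with given variances would not improve it. We also find how much independence is needed: $k$-wise independence adds $1/\sqrt k$ inside the parentheses in (2).

### 1.1 Related Work

*Adaptive Robust Confidence Sets.* The problem is due to Luo and Gao (2024), as is the method of proving lower bounds by concealing a shifted law inside the clean one. Cho, Luo and Gao (2025) obtained locally optimal lengths for binomial and Poisson data, and we use their local criterion. Diakonikolas, Gao, Kane and Luo (2026) treated the mean vector of $N(\theta,I_d)$. All these models are parametric. Other contamination mechanisms were studied by Xie, Gao and Lafferty (2025) and Wang, Chai and Gao (2026). For missing data, Ma, Verchand, Gao and Samworth (2026) considered univariate nonparametric classes. Under tail conditions, their adaptive lengths are of constant order when a constant fraction of the data is missing. To our knowledge, no earlier work obtains adaptation in Huber's model over a nonparametric class of clean laws.

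*Independence in Mixtures.* Independence within components is a classical source of identifiability (Hall and Zhou, 2003). The largest product component of a discrete law was studied by Rudas, Clogg and Lindsay (1994) and Pearson and Lladser (2020). Our question is how far apart the means of two nearly complete product components can be. Detecting a shifted mean through a large eigenvalue comes from algorithmic robust statistics (Diakonikolas et al., 2016; Lai, Rao and Vempala, 2016), and one of our tests uses that idea.

*Product Statistics and Limited Independence.* Products of factors $1+t(x-a)$ underlie the betting intervals of Waudby-Smith and Ramdas (2024), and a related device appears in Catoni (2012). Those products run over observations, whereas ours run over the coordinates of one observation. The sample size needed to average them reflects the importance sampling threshold of Chatterjee and Diaconis (2018). Duality between $k$-wise independence and polynomials is standard (Benjamini, Gurel-Gurevich and Peled, 2012; Bun and Steinke, 2014). Our $k^{-1/2}$ term parallels the $m^{-1/2}$ term that Diakonikolas, Gao, Kane and Luo obtain by matching $m$ Gaussian moments. Here all $k$-dimensional marginals of a general product law must be matched.

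### 1.2 Paper Organization

Section 2 defines the problem. Section 3 gives the optimal length and an interval attaining it. Section 4 describes the constructions behind the lower bound. Examples are in Section 5, and dependent coordinates are treated in Section 6. The appendices contain the proofs.

### 1.3 Notation

We write $a\wedge b$ and $a\vee b$ for minimum and maximum, and $a_+=a\vee0$. The Euclidean or Frobenius norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. The symbol $E$ denotes expectation under the clean law $P$, and $\mathbb P$ refers to the observed sample. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha$ and $\epsilon_{\max}$, unless stated otherwise. An empty interval has length zero.

## 2 Problem Setting

Fix $\alpha\in(0,1/4)$, $\epsilon_{\max}\in(0,1/4]$ and $B>0$, and assume throughout that $n\ge1/\epsilon_{\max}$. We observe
$$
X_1,\dots,X_n\overset{iid}{\sim}P_{\epsilon,Q}=(1-\epsilon)P+\epsilon Q,\qquad\epsilon\in[0,\epsilon_{\max}],
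$$
where $P$ and $Q$ are distributions on $\mathbb R^d$. For $X=(X^{(1)},\dots,X^{(d)})\sim P$, put $\xi_j=X^{(j)}-EX^{(j)}$. The model and the target are
$$
\mathcal P(B)=\Big\{P:\ X^{(1)},\dots,X^{(d)}\text{ are independent},\ \sum_jE\xi_j^2\le B^2\Big\},\qquad\theta(P)=\sum_jEX^{(j)}.
$$
Rescaling the coordinates turns any linear functional of the mean into $\theta(P)$. Some restriction such as the variance bound is needed even without outliers (Bahadur and Savage, 1956). The bound may be very loose, since it enters (2) only through a polynomially small term.

Let $\mathcal I_\alpha$ be the set of intervals $\widehat{\rm CI}$ with $P_{\epsilon,Q}(\theta(P)\in\widehat{\rm CI})\ge1-\alpha$ for all $P\in\mathcal P(B)$, all $\epsilon\le\epsilon_{\max}$ and all $Q$. Following Luo and Gao, we call these adaptive robust confidence intervals (ARCIs). The optimal length at $(\epsilon,P)$ is
$$
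r_\alpha(\epsilon,P)=\inf\Big\{r\ge0:\ \inf_{\widehat{\rm CI}\in\mathcal I_\alpha}\sup_QP_{\epsilon,Q}\big(|\widehat{\rm CI}|\ge r\big)\le\alpha\Big\}.
$$
Two features of $P$ determine this quantity:
$$
\sigma=\sqrt{\pi/2}\;E\Big|\sum_j\xi_j\Big|,\qquad\kappa=E\max_j|\xi_j|.
$$
For Gaussian $P$, $\sigma$ is the standard deviation of the sum. In general $\sigma\le\sqrt{\pi/2}\,B$. We also write
$$
\delta=\epsilon+\frac1n,\qquad L=\log\frac1\delta,\qquad\lambda=\log\frac1{1-\epsilon_{\max}}.
$$
Then $\delta\le1/2$, $\lambda<0.29$, and $L^{-1/2}\asymp(\log n)^{-1/2}+(\log(1/\epsilon))^{-1/2}$.

## 3 Adaptation Cost in Product Models

### 3.1 A Lower Bound

**Theorem 1.** *For any $d\ge1$, $P\in\mathcal P(B/\sqrt2)$ and $\epsilon\in[0,\epsilon_{\max}]$,*
$$
r_\alpha(\epsilon,P)\gtrsim\frac{\sigma}{\sqrt L}+\kappa+B\sqrt\delta.\tag{3}
$$
*Moreover, for any $\eta\in(0,\lambda)$ there is $C=C(\alpha,\epsilon_{\max},\eta)$ such that*
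$$
r_\alpha(\epsilon,P)\ge(\lambda-\eta)\,\sigma\sqrt{2/L}-C\big(\kappa+B\sqrt\delta\big).\tag{4}
$$

The bound holds at each $P$ separately. It therefore applies even to an ARCI designed to be short at that one distribution.

### 3.2 An Optimal Distribution-Free Interval

Fix $\eta\in(0,0.01]$ and put $\zeta=\alpha\eta^4/8$. The construction scans a precision $t$ and a variance level $v$. With $s_t=\lceil t^2B^2/\zeta\rceil$ and $K_v=e^{(1/2+4\eta)v}$, these range over
$$
\mathcal T=\big\{t=(1+\eta)^i/B:\ i=0,1,\dots,\ s_t\le n/2\big\},\qquad
\mathcal V=\big\{v\in\mathbb N:\ v\ge\eta^{-3},\ K_v\le n^{1-\eta}\big\}.
$$
For $t\in\mathcal T$, let $a\in\mathbb R^d$ be the ordinary average of the first $s_t$ observations, and set $\widehat\theta(t)=\sum_ja_j$. Define the following functions of $x\in\mathbb R^d$:
$$
Z_j=t(x_j-a_j),\qquad Y_j=(-\eta)\vee(Z_j\wedge\eta),\qquad R=\sum_j|Z_j-Y_j|,
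$$
$$
G=\mathbb 1\Big\{\|Y\|^2\le v,\ \Big|\sum_jY_j\Big|\le v\Big\},\qquad M_\pm=\prod_j(1\pm Y_j).
$$
Let $\mathbb P_N$ denote the average over the last $N=\lceil n/2\rceil$ observations. We *accept* $(t,v)\in\mathcal T\times\mathcal V$ if

- (T1) $\mathbb P_N\big(R\wedge(t^2B^2/\eta)\big)\le\eta$;
- (T2) $\mathbb P_NG\ge3/4$;
- (T3) $\|\mathbb P_N(GYY^\top)\|_{\rm op}\le\eta$;
- (T4) $\mathbb P_N(M_+\wedge K_v)\le1+\eta$ and $\mathbb P_N(M_-\wedge K_v)\le1+\eta$.

Let $\widehat\theta_{\rm med}$ be the median of the $n$ coordinate sums. Our interval is
$$
\widehat{\rm CI}=\big[\widehat\theta_{\rm med}-3B,\ \widehat\theta_{\rm med}+3B\big]\ \cap\bigcap_{(t,v)\text{ accepted}}\left[\widehat\theta(t)-\frac{\lambda+25\eta}t,\ \widehat\theta(t)+\frac{\lambda+25\eta}t\right].\tag{5}
$$
It uses none of $\epsilon$, $\sigma$ and $\kappa$. For fixed $\eta$ there are $O(\log^2n)$ pairs, and each needs a few averages and one eigenvalue.

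**Theorem 2.** *There are $n_0$ and $C$, depending only on $\alpha$ and $\eta$, such that for $n\ge n_0$ and any $d\ge1$, $P\in\mathcal P(B)$, $\epsilon\in[0,\epsilon_{\max}]$ and $Q$, the interval (5) satisfies*
$$
\begin{aligned}
&\text{(coverage)}&&P_{\epsilon,Q}\big(\theta(P)\in\widehat{\rm CI}\big)\ge1-\alpha,\\
&\text{(length)}&&P_{\epsilon,Q}\Big(|\widehat{\rm CI}|\le(\lambda+30\eta)\,\sigma\sqrt{2/L}+C\big(\kappa+B\sqrt\delta\big)\Big)\ge1-\alpha.
\end{aligned}
$$

The numerical thresholds were chosen to keep the proofs short, and they are far too conservative for practical use. The two theorems together give the main result.

**Corollary 1.** *For $n$ larger than a constant depending on $\alpha$, uniformly over $d$, $P\in\mathcal P(B/\sqrt2)$ and $\epsilon\in[0,\epsilon_{\max}]$,*
$$
r_\alpha(\epsilon,P)\asymp\frac\sigma{\sqrt L}+\kappa+B\sqrt\delta.
$$
*Along any sequence of such problems with $\kappa+B\sqrt\delta=o(\sigma/\sqrt L)$,*
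$$
r_\alpha(\epsilon,P)=(1+o(1))\,\log\Big(\frac1{1-\epsilon_{\max}}\Big)\frac{\sqrt2\,\sigma}{\sqrt{\log(1/\delta)}}.\tag{6}
$$

Indeed, the condition on the sequence forces $\delta\to0$ and hence $n\to\infty$. Both theorems then apply for each fixed small $\eta$, and we let $\eta\to0$.

**Remark 1.** Suppose an oracle knows that $P=N(\mu,D)$ and knows the diagonal matrix $D$. As $\delta\to0$, the right side of (6) is still a lower bound for the oracle's length (Appendix B.3). In the regime of (6), enlarging the Gaussian location model to all of $\mathcal P(B)$ thus costs nothing to first order.

### 3.3 Uncertainty Quantification through Products

Contamination cannot reduce the expectation of a nonnegative function by more than the factor $1-\epsilon_{\max}=e^{-\lambda}$. Independence therefore gives
$$
\int M_+\,dP_{\epsilon,Q}\ \ge\ e^{-\lambda}\prod_j(1+EY_j).
$$
The right side involves only first moments, which is why no shape or scale has to be known. Heuristically it is close to $\exp\{-\lambda+t(\theta-\widehat\theta(t))\}$. An average of $M_+$ near one should then imply $\theta\le\widehat\theta(t)+\lambda/t$, and $M_-$ gives the other endpoint.

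Test (T4) makes this comparison, and the other tests justify it from the data. Test (T1) controls the clipping bias, and (T3) controls the error in $\log(1+EY_j)\approx EY_j$. Test (T2) ensures that the mean of $M_\pm$ is not carried by events too rare to be observed.

**Lemma 1.** *Under the conditions of Theorem 2, with probability at least $1-\alpha/2$, every accepted pair satisfies $t|\widehat\theta(t)-\theta(P)|\le\lambda+25\eta$.*

This gives coverage, however poor the non-robust estimate $\widehat\theta(t)$ may be. The length is controlled by showing that a large $t$ is accepted when outliers are few.

**Lemma 2.** *There is $c_0=c_0(\alpha,\eta)\in(0,\zeta/2]$ such that, for $P\in\mathcal P(B)$ and any $Q$, a pair $(t,v)\in\mathcal T\times\mathcal V$ with*
$$
4t\kappa\le\eta^2,\qquad t^2\sigma^2\le(1-3\eta)v,\qquad\delta\,(t^2B^2+K_v)\le c_0
$$
*is accepted with probability at least $1-\alpha$.*

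The last condition allows $v$ to be close to $2L$. The three resulting limits on $t$ correspond to the three terms of (2).

## 4 Least Favorable Distributions

The lower bound uses clean laws that the data cannot rule out. Put $\epsilon'=\alpha\delta/2$, so that $\epsilon'\le\epsilon_{\max}/4$. We say that $P'$ is *hidden in* $P$ if
$$
(1-\epsilon_{\max})P'(A)\le(1-\epsilon')P(A)+\epsilon'/2\qquad\text{for all measurable }A.
$$
In particular, $P$ is hidden in itself. The next lemma is a two-sided form of the testing reduction of Luo and Gao.

**Lemma 3.** *If $P_1$ and $P_2$ are hidden in $P$ and belong to the class over which coverage is required, then the optimal length at $(\epsilon,P)$ is at least $|\theta(P_1)-\theta(P_2)|$.*

To handle arbitrary marginals, we use the classical truncation at the scale of the largest summand (Ledoux and Talagrand, 1991, Chapter 6):
$$
\beta_j=\xi_j\mathbb 1\{|\xi_j|\le2\kappa\}-E\big[\xi_j\mathbb 1\{|\xi_j|\le2\kappa\}\big],\qquad\gamma_j=\xi_j-\beta_j,\qquad\tau^2=\sum_jE\beta_j^2.
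$$

**Lemma 4.** *For $P\in\mathcal P(B)$, we have $|\beta_j|\le4\kappa$, $E\xi_j\beta_j\ge E\beta_j^2$ and $\sum_jE|\gamma_j|\le4\kappa$. The Wasserstein-1 distance between the law of $\sum_j\xi_j$ and $N(0,\tau^2)$ is at most $8\kappa$, and $|\sigma-\tau|\le11\kappa$.*

There are three ways to move the mean while keeping the coordinates independent. One can add a rare large jump, remove mass where a coordinate tends to be the largest, or tilt all coordinates slightly.

**Lemma 5.** *Let $P\in\mathcal P(B/\sqrt2)$.*

1. *Some $P'\in\mathcal P(B)$ hidden in $P$ has $|\theta(P')-\theta(P)|\ge B\sqrt{\epsilon'}/2$.*
2. *Some $P'\in\mathcal P(B)$ hidden in $P$ has $|\theta(P')-\theta(P)|\ge\epsilon_{\max}\kappa/4$.*
3. *Let $\eta\in(0,\lambda)$. There is $\delta_0=\delta_0(\alpha,\eta)>0$ such that, if $\delta\le\delta_0$ and $4\kappa\sqrt{2L}<\eta\tau$, then two laws $P_\pm\in\mathcal P(B)$ hidden in $P$ have $\theta(P_+)-\theta(P_-)\ge(\lambda-\eta)\tau\sqrt{2/L}$.*

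By Theorem 2, no other construction gives a larger order. In particular, Luo and Gao's obstruction for unknown variance is absorbed in $\kappa$. They hide a narrower, shifted Gaussian inside the clean one. With recorded parts, narrowing the sum requires narrowing many coordinates, and the costs in density ratio multiply.

## 5 Examples

*A criterion for adaptation.* An interval that uses only the coordinate sums and the variance bound faces the problem with $d=1$. Its optimal length is of order $\sigma+B\sqrt\delta$. Now consider a sequence of problems with $B\sqrt\delta=o(\sigma)$. Corollary 1 gives
$$
r_\alpha(\epsilon,P)=o(\sigma)\quad\Longleftrightarrow\quad E\max_j|\xi_j|=o\Big(E\Big|\sum_j\xi_j\Big|\Big).
$$
This is a first-moment form of the negligibility condition in the central limit theorem. By Lemma 4, it implies that $\sum_j\xi_j/\sigma$ is asymptotically standard normal.

*Identically distributed noise.* Let $\sqrt d\,\xi_j$ follow a fixed law with unit variance, unknown to the statistician, and let $B\ge\sqrt2$ be fixed. With constants depending on that law and on $B$, the optimal length is of order $L^{-1/2}+\kappa$. Table 1 gives the order of $\kappa$ in four cases.

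| Noise | Order of $\kappa$ | Order of $d$ needed for the rate (1) |
|---|---|---|
| Bounded | $d^{-1/2}$ | $L$ |
| Gaussian | $\sqrt{\log(2d)/d}$ | $L\log L$ |
| Laplace | $\log(2d)/\sqrt d$ | $L\log^2L$ |
| $t_\nu$, $\nu>2$ | $d^{1/\nu-1/2}$ | $L^{\nu/(\nu-2)}$ |

*Table 1: The cost of an unknown distribution. The last column is for large $L$, and $L\le\log n$.*

In univariate location models, the tail decides whether adaptation is possible. Here it decides only how many coordinates are needed.

*Binary coordinates.* Let $dX^{(j)}\sim{\rm Bernoulli}(p)$ with $p\le1/2$, so that $\theta=p$. Then $\sigma\asymp\sqrt{p/d}\wedge p$ and $\kappa\asymp d^{-1}\wedge p$, which gives
$$
\frac\sigma{\sqrt L}+\kappa\asymp\Big(\sqrt{\frac p{dL}}+\frac1d\Big)\wedge p.
$$
This is the adaptation term found by Cho, Luo and Gao (2025) for the binomial model. The interval (5) attains it without knowing that the coordinates are binary or identically distributed. Only their remaining term $\delta/d$ is replaced, by $B\sqrt\delta$.

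## 6 Some Extensions

### 6.1 Limited Independence

For $k\ge2$, define $\mathcal P_k(B)$ like $\mathcal P(B)$, but require only that any $k$ or fewer coordinates be independent. Let $r^{(k)}_\alpha(\epsilon,P)$ be the optimal length when coverage is required over $\mathcal P_k(B)$.

**Theorem 3.** *For $n$ larger than a constant depending on $\alpha$, uniformly over $k\ge2$, $d$, $P\in\mathcal P(B/\sqrt2)$ and $\epsilon\in[0,\epsilon_{\max}]$,*
$$
r^{(k)}_\alpha(\epsilon,P)\asymp\sigma\left(\frac1{\sqrt k}+\frac1{\sqrt{\log n}}+\frac1{\sqrt{\log(1/\epsilon)}}\right)+\kappa+B\sqrt\delta.
$$
*A single polynomial-time interval attains the upper bound at every $P\in\mathcal P_k(B)$, with $\sigma$ and $\kappa$ computed from the product of the marginals of $P$.*

Thus pairwise independence, or independence of any fixed order, gains only a constant factor. Independence of order $\log n$ always gives the same rate as full independence. The lower bound rests on the following construction.

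**Lemma 6.** *Let $P\in\mathcal P(B)$ and $k\ge2$ satisfy $4\kappa\sqrt k<\tau$. There is a $k$-wise independent law $P'$ with*
$$
\Big|\frac{dP'}{dP}-1\Big|\le\frac{\epsilon_{\max}}2,\qquad\theta(P')-\theta(P)\ge\frac{\epsilon_{\max}\,\tau}{16e^4\sqrt k}.
$$

### 6.2 Local Dependence

Suppose the coordinates fall into $\chi$ known groups, with independence inside each group and arbitrary dependence between groups. An $m$-dependent sequence has this form with $\chi=m+1$. Apply (5) to each group at level $\alpha/\chi$ and add the intervals. A union bound gives coverage, and with probability at least $1-\alpha$ the length is at most the sum of the $\chi$ bounds from Theorem 2. We do not claim optimality in this setting.

## Appendix A. Proofs in Section 3

In A.3 and A.4 we condition on the first $\lfloor n/2\rfloor$ observations, which fixes the functions $Y,R,G,M_\pm$. We write $m=EY$, $V=E\|Y\|^2$, $H=t^2B^2/\eta$ and $\bar Eg=\int g\,dP_{\epsilon,Q}$. For $g\ge0$ we have $\bar Eg\ge e^{-\lambda}Eg\ge\frac34Eg$. We use the following Chernoff bound: if $0\le g\le K$, $\bar Eg\ge b$ and $u\in(0,1)$, then
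$$
\mathbb P\big(\mathbb P_Ng\le(1-u)b\big)\le\exp\big(-u^2Nb/(2K)\big).\tag{7}
$$

### A.1 Proof of Theorem 1

Lemma 3 and the first two parts of Lemma 5 give $r_\alpha(\epsilon,P)\gtrsim\kappa+B\sqrt\delta$.

We next prove (4). If $\delta>\delta_0$, then $\sigma/\sqrt L\le CB\sqrt\delta$. If $\eta\tau\le4\kappa\sqrt{2L}$, then $\sigma/\sqrt L\le C\kappa$ by Lemma 4. In either case the right side of (4) is nonpositive once $C$ is large enough. Otherwise, (4) follows from Lemma 3, the third part of Lemma 5, and $\tau\ge\sigma-11\kappa$.

Taking $\eta=\lambda/2$ in (4) and combining with the first bound gives (3). ∎

### A.2 Proof of Theorem 2

By Chebyshev's inequality, each coordinate sum lies within $3B$ of $\theta(P)$ with probability at least $\frac34\cdot\frac89=\frac23$. By Hoeffding's inequality, the first interval in (5) misses $\theta(P)$ with probability at most $e^{-n/18}\le\alpha/2$. Lemma 1 then gives coverage.

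For the length, let $\delta_1=\delta_1(\alpha,\eta)$ be a small constant. If $\delta>\delta_1$, then $|\widehat{\rm CI}|\le6B\le CB\sqrt\delta$. Otherwise take $v=\lfloor2(1-\eta)L/(1+8\eta)\rfloor$, so that $K_v\le\delta^{\eta-1}\le n^{1-\eta}$. For small enough $\delta_1$, we have $v\in\mathcal V$, $v\ge2(1-10\eta)L$ and $\delta K_v\le c_0/2$. Put
$$
t^*=\min\left\{\frac{\sqrt{(1-3\eta)v}}\sigma,\ \frac{\eta^2}{4\kappa},\ \frac1B\sqrt{\frac{c_0}{2\delta}}\right\},
$$
where division by zero gives $\infty$. The first entry is at least $1/B$. Hence if $t^*<1/B$, then $|\widehat{\rm CI}|\le6B\le C(\kappa+B\sqrt\delta)$.

If $t^*\ge1/B$, choose $t=(1+\eta)^i/B$ in $(t^*/(1+\eta),t^*]$. Then $s_t\le2t^2B^2/\zeta\le c_0n/\zeta\le n/2$, so $t\in\mathcal T$. By Lemma 2, with probability at least $1-\alpha$,
$$
|\widehat{\rm CI}|\le\frac{2(\lambda+25\eta)(1+\eta)}{t^*}\le\frac{(\lambda+25\eta)(1+\eta)}{\sqrt{1-13\eta}}\,\sigma\sqrt{2/L}+C(\kappa+B\sqrt\delta).
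$$
For $\eta\le0.01$, the coefficient is at most $(\lambda+25\eta)(1+9\eta)\le\lambda+30\eta$. ∎

### A.3 Proof of Lemma 1

Fix $(t,v)$ with $t|\widehat\theta(t)-\theta(P)|>\lambda+25\eta$. We bound its acceptance probability in four exhaustive cases.

**Case 1: $\rho:=ER>4\eta$.** The summands of $R$ are $t$-Lipschitz functions of separate coordinates, so ${\rm Var}(R)\le t^2B^2=\eta H$. Since $R^2\le(R\wedge H)(R+R^2/H)$, the Cauchy–Schwarz inequality gives
$$
\rho^2\le E(R\wedge H)\,\big(\rho+\rho^2/H+\eta\big).
$$
Using $H\ge1/\eta$, we get
$$
\frac1{E(R\wedge H)}\le\frac1{4\eta}+\eta+\frac1{16\eta}\le\frac1{3\eta}.
$$
Thus $\bar E(R\wedge H)\ge2\eta$. By (7), (T1) holds with probability at most $\exp(-N\eta^2/(4t^2B^2))\le8t^2B^2/(n\eta^2)$.

Neither this case nor (T1) involves $v$. The grid $\mathcal T$ is geometric and satisfies $t^2B^2\le\zeta n/2$. These probabilities therefore sum to at most $4\zeta/\eta^3\le\alpha/4$.

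**Case 2: $EG<1/3$.** Then $\bar EG\le1/2$, and by Hoeffding's inequality (T2) holds with probability at most $e^{-N/8}$.

**Case 3: $EG\ge1/3$ and $\|m\|^2>16\eta$.** Let $u=m/\|m\|$, so that ${\rm Var}(u^\top Y)\le\eta^2$. The event $A=\{G=1,\ u^\top Y\ge\|m\|-4\eta\}$ has
$$
P_{\epsilon,Q}(A)\ge\tfrac34\big(\tfrac13-\tfrac1{16}\big)>\tfrac15.
$$
On $A$ we have $(u^\top Y)^2\ge(3.6)^2\eta>8\eta$. Hence (T3) forces $\mathbb P_N\mathbb 1_A\le1/8$, which has probability at most $e^{-N/100}$.

**Case 4: $ER\le4\eta$, $EG\ge1/3$ and $\|m\|^2\le16\eta$.** Since ${\rm Var}(\|Y\|^2)\le\eta^2V$, the inequality $V>(1+\eta)v$ would give
$$
EG\le\frac{\eta^2V}{(V-v)^2}\le\frac{1+\eta}v<\frac13.
$$
So $V\le(1+\eta)v$.

Suppose that $\sum_jEZ_j=t(\theta(P)-\widehat\theta(t))>\lambda+25\eta$. The opposite sign is handled with $-Y$ and $M_-$. Then $\sum_jm_j>\lambda+21\eta$, and
$$
\log\prod_j(1+m_j)\ge\sum_jm_j-\|m\|^2>\lambda+5\eta.
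$$
Since $e^{\lambda+5\eta}<2$, Lemma 7 in Appendix D gives $\bar E(M_+\wedge K_v)\ge(1-\eta)e^{5\eta}\ge1+3\eta$. As $1+\eta\le(1-\eta)(1+3\eta)$, the bound (7) shows that (T4) holds with probability at most
$$
\exp\big(-\eta^2N/(2K_v)\big)\le\exp(-\eta^2n^\eta/4).
$$

There are $O(\eta^{-1}\log^2n)$ pairs, so Cases 2–4 contribute at most $\alpha/4$ in total for $n\ge n_0$. ∎

### A.4 Proof of Lemma 2

Generate the sample from $n$ clean draws, replacing each independently by a draw from $Q$ with probability $\epsilon$. Let $e_j=t(EX^{(j)}-a_j)$. If $a$ is computed from the clean draws, both $\|e\|^2$ and $(\sum_je_j)^2$ have mean at most $t^2B^2/s_t\le\zeta$. Hence, outside an event of probability $s_t\epsilon+2\zeta/\eta^4\le2c_0/\zeta+\alpha/4$,
$$
\|e\|\le\eta^2,\qquad\Big|\sum_je_j\Big|\le\eta^2.
$$
We condition on such a value of $a$.

Write $Z_j=U_j+t\gamma_j$ with $U_j=t\beta_j+e_j$. By Lemma 4, $|U_j|\le2\eta^2\le\eta$ and $t\sum_jE|\gamma_j|\le\eta^2$. Clipping is the projection onto $[-\eta,\eta]$, which contains $U_j$. So both $|Z_j-Y_j|$ and $|Y_j-U_j|$ are at most $t|\gamma_j|$. It follows that
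$$
ER\le\eta^2,\qquad\|m\|\le2\eta^2,\qquad\Big|\sum_jm_j\Big|\le2\eta^2,\qquad V\le t^2\tau^2+\eta^4+2\eta^3.
$$
Since $t\tau\le\sqrt{(1-3\eta)v}+3\eta^2$ and $v\ge\eta^{-3}$, we get $V\le(1-\eta)v$. Consequently,
$$
E(1-G)\le\frac{\eta^2V}{(\eta v)^2}+\frac{V+4\eta^4}{v^2}\le\frac2v,\qquad\|E(GYY^\top)\|_{\rm op}\le\eta^2+\|m\|^2\le2\eta^2,
$$
$$
E(M_\pm\wedge K_v)\le\prod_j(1\pm m_j)\le e^{2\eta^2}\le1+3\eta^2.\tag{8}
$$
Thus (T1)–(T4) hold with a margin of at least $\eta/2$ when $\mathbb P_N$ is replaced by $E$.

Put $J=H+K_v$, so that $\delta J\le c_0/\eta$. Let $g$ be any of the five functions $R\wedge H$, $G$, $GYY^\top$ and $M_\pm\wedge K_v$. Each satisfies $\|g\|\le J$ and $E\|g\|^2\le2J$, where we use $v^2\le K_v$ for the matrix and (8) for the products. Comparing with the clean draws, the mean of $\|\mathbb P_Ng-Eg\|$ is at most
$$
2\epsilon J+\sqrt{2J/N}\le2\delta J+2\sqrt{\delta J}.
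$$
By Markov's inequality, the total failure probability is at most
$$
\frac\alpha4+\frac{2c_0}\zeta+\frac{20}\eta\Big(\frac{c_0}\eta+\sqrt{\frac{c_0}\eta}\Big),
$$
which is at most $\alpha$ for small $c_0$. ∎

## Appendix B. Proofs in Section 4

### B.1 Proof of Lemma 3

Let $\nu_i$ be the positive part of the signed measure $(1-\epsilon_{\max})P_i-(1-\epsilon')P$. Its mass is at most $\epsilon'/2$, so some probability measure $Q$ satisfies $\epsilon'Q\ge\nu_1+\nu_2$. The law $F=(1-\epsilon')P+\epsilon'Q$ dominates $(1-\epsilon_{\max})P_i$ for both $i$, so it is an $\epsilon_{\max}$-contamination of each $P_i$. Under $F^{\otimes n}$, any valid interval therefore contains both $\theta(P_1)$ and $\theta(P_2)$ with probability at least $1-2\alpha$.

If $\epsilon'\le\epsilon$, then $F$ is also an $\epsilon$-contamination of $P$. Otherwise $\epsilon<1/n$ and $\epsilon'\le\alpha/n$, so $F^{\otimes n}$ is within $\alpha$ of $P^{\otimes n}$ in total variation. In both cases, under some $\epsilon$-contamination of $P$, the length is at least $|\theta(P_1)-\theta(P_2)|$ with probability at least $1-3\alpha>\alpha$. ∎

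### B.2 Proof of Lemma 4

The bound on $\beta_j$ is immediate, and $E\xi_j\beta_j=E[\xi_j^2\mathbb 1\{|\xi_j|\le2\kappa\}]\ge E\beta_j^2$.

The events $\{|\xi_j|>2\kappa\ge\max_{i\ne j}|\xi_i|\}$ are disjoint, and $P(\max_{i\ne j}|\xi_i|\le2\kappa)\ge1/2$ by Markov's inequality. By independence,
$$
\kappa\ge\frac12\sum_jE\big[|\xi_j|\mathbb 1\{|\xi_j|>2\kappa\}\big].
$$
Since $\gamma_j$ is the centered version of $\xi_j\mathbb 1\{|\xi_j|>2\kappa\}$, we get $\sum_jE|\gamma_j|\le4\kappa$.

Goldstein (2010, Theorem 1.1) shows that a sum of independent centered variables $\beta_j$ with total variance $\tau^2>0$ is within $\tau^{-2}\sum_jE|\beta_j|^3$ of $N(0,\tau^2)$ in Wasserstein-1 distance. Here that bound is at most $4\kappa$, and the distance is zero if $\tau=0$. Adding $\sum_j\gamma_j$ costs at most another $4\kappa$. Testing against $x\mapsto|x|$ gives $|\sigma-\tau|\le8\sqrt{\pi/2}\,\kappa\le11\kappa$. ∎

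### B.3 Proof of Lemma 5 and Remark 1

If a marginal is reweighted by a density at most 2, its variance at most doubles. This gives membership in $\mathcal P(B)$ in parts 2 and 3.

**Part 1.** Add to the first coordinate an independent variable that equals $B/\sqrt{\epsilon'}$ with probability $\epsilon'/2$ and is zero otherwise. The variance increases by at most $B^2/2$, and the mean increases by $B\sqrt{\epsilon'}/2$. Also $P'(A)\le P(A)+\epsilon'/2$ for all $A$, so $P'$ is hidden in $P$.

**Part 2.** After reflecting all coordinates if necessary, we may assume $E\max_j(\xi_j)_+\ge\kappa/2$. Let $A_j$ be the event that $j$ is the first index maximizing $\xi_j$ and that $\xi_j>0$. Put $g_j=P(A_j\mid\xi_j)$. Then
$$
0\le g_j\le1,\qquad\sum_jEg_j\le1,\qquad E\xi_jg_j\ge0,\qquad\sum_jE\xi_jg_j\ge\kappa/2.
$$
With $b=\epsilon_{\max}/2$, define a product law by
$$
\frac{dP'}{dP}=\prod_j\frac{1-bg_j}{1-bEg_j}\le\frac1{1-b}.
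$$
It is hidden in $P$, because $(1-\epsilon_{\max})/(1-b)\le1-b\le1-\epsilon'$. Moreover,
$$
\theta(P)-\theta(P')=\sum_j\frac{bE\xi_jg_j}{1-bEg_j}\ge\frac{b\kappa}2.
$$

**Part 3.** Put $T=\sum_j\beta_j$ and
$$
\lambda'=\log\frac{1-\epsilon'}{1-\epsilon_{\max}},\qquad w=\frac{\sqrt{2L}}\tau,\qquad h=\frac{\lambda'}{(1+\eta)\tau\sqrt{2L}}.
$$
Then $0<h\le w$ and $|w\beta_j|\le\eta<1$. Define product laws by
$$
\frac{dP_\pm}{dP}=\prod_j(1\pm h\beta_j)\le e^{\pm hT}.
$$
The inequality $e^y\le1+y+(1+\eta)y^2/2$ for $|y|\le\eta$ gives $Ee^{\pm wT}\le e^{(1+\eta)L}$. Also $(e^y-1)_+\le e^{(w/h)y}$ for all real $y$. Hence, for every $A$,
$$
(1-\epsilon_{\max})P_\pm(A)-(1-\epsilon')P(A)\le E\big(e^{\pm hT-\lambda'}-1\big)_+\le e^{-w\lambda'/h}Ee^{\pm wT}\le\delta^{1+\eta},
$$
where we used $w\lambda'/h=2(1+\eta)L$.

For small $\delta_0$, we have $\delta^{1+\eta}\le\alpha\delta/4=\epsilon'/2$ and $\lambda'/(1+\eta)\ge\lambda-2\epsilon'-\eta\lambda\ge\lambda-\eta$. So both laws are hidden in $P$, and by Lemma 4,
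$$
\theta(P_+)-\theta(P_-)=2h\sum_jE\xi_j\beta_j\ge2h\tau^2\ge(\lambda-\eta)\tau\sqrt{2/L}.
$$

For Remark 1, repeat part 3 with $T=\sum_j\xi_j$, $\tau=\sigma$ and $dP_\pm/dP=\exp(\pm hT-h^2\sigma^2/2)$. These laws are Gaussian with covariance $D$, and $\theta(P_+)-\theta(P_-)=2h\sigma^2$. Now $Ee^{\pm wT}=e^L$ exactly, so no condition on $\kappa$ is needed. Lemma 3 gives the claim. ∎

## Appendix C. Proofs in Section 6

### C.1 Proof of Theorem 3

**Lower bound.** Since $r^{(k)}_\alpha\ge r_\alpha$, Theorem 1 supplies every term except $\sigma/\sqrt k$. By Lemma 4, it remains to show $r_\alpha^{(k)}\gtrsim\tau/\sqrt k$. If $\tau\le4\kappa\sqrt k$, this follows from $r_\alpha\gtrsim\kappa$.

Otherwise take $P'$ from Lemma 6. Its density is at most 2, so $P'\in\mathcal P_k(B)$. It is hidden in $P$ because $(1-\epsilon_{\max})(1+\epsilon_{\max}/2)\le1-\epsilon'$. Lemma 3 gives the bound.

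**Upper bound.** Fix $\eta=0.01$ and $P\in\mathcal P_k(B)$. Apply Lemma 4 to the product of the marginals of $P$. Its bounds on $\beta_j$, $\gamma_j$ and $\tau$ depend only on those marginals.

If $k<20\eta^{-3}$, apply Theorem 2 with $d=1$ to the coordinate sums. The length is at most a constant times $E|\sum_j\xi_j|+B\sqrt\delta$. Pairwise independence gives $E|\sum_j\xi_j|\le\tau+4\kappa\le\sigma+15\kappa$, which suffices because $k$ is bounded.

For larger $k$, use (5) with $K_v=e^{20v}$ and with the extra restriction $20v\le k$ in $\mathcal V$. All variance and covariance calculations in Appendix A need only pairwise independence. Full independence was used in two further places, and Lemma 8 replaces it in both.

First, in Case 4 of Lemma 1 we have $V\le2v$. We also have $|\sum_jm_j|\le2v$, since otherwise Chebyshev's inequality gives $EG\le2/v<1/3$. Lemma 8 then yields
$$
E(M_+\wedge K_v)\ge e^{\lambda+5\eta}-\eta^2\ge(1-\eta)e^{\lambda+5\eta},
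$$
which is the bound previously supplied by Lemma 7.

Second, in (8), Lemma 8 gives $E(M_\pm\wedge K_v)\le1+4\eta^2$. This preserves the margin $\eta/2$ and the second-moment bound.

Lemmas 1 and 2 therefore remain valid. Repeat A.2 with $v=\lfloor(k\wedge(1-\eta)L)/20\rfloor$. The resulting length is at most a constant times $\sigma/\sqrt{k\wedge L}+\kappa+B\sqrt\delta$. ∎

### C.2 Proof of Lemma 6

We reproduce the low-order marginals of a tilted product law by averaging bounded complex tilts. Let $I=[-\sqrt k,\sqrt k]$ and $h=\epsilon_{\max}/(8e^4\sqrt k)$.

**Step 1: an extrapolation formula.** We claim that some complex measure $\nu$ on $I$ satisfies
$$
\int e^{z^2}d|\nu|(z)\le\frac{\epsilon_{\max}}2,\qquad\int p\,d\nu=p(-\mathrm ih)-p(0)\tag{9}
$$
for every complex polynomial $p$ of degree at most $2k$.

Suppose $|p(z)|\le e^{z^2}$ on $I$. Then $f(u)=p(\sqrt k\,u)(1-u^2)^k$ has degree at most $4k$, and $|f|\le1$ on $[-1,1]$. Bernstein's inequality states that such a polynomial is bounded by $\varrho^{4k}$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$ (DeVore and Lorentz, 1993, Chapter 4).

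The ellipse with minor semi-axis $1/k$ has $\varrho\le e^{1/k}$ and contains the disc $|u|\le1/k$. On that disc, $|f|\le e^4$ and $|1-u^2|^k\ge1/2$. So $|p(z)|\le2e^4$ for $|z|\le1/\sqrt k$, and the Schwarz lemma gives
$$
|p(-\mathrm ih)-p(0)|\le4e^4\sqrt k\,h=\epsilon_{\max}/2.
$$
Thus the functional $e^{-z^2}p\mapsto p(-\mathrm ih)-p(0)$ has norm at most $\epsilon_{\max}/2$ on a subspace of $C(I)$. The Hahn–Banach and Riesz theorems give (9).

**Step 2: the density.** Put $b_j=\beta_j/\tau$, so that $|b_j|\le1/\sqrt k$ and $\sum_jEb_j^2=1$. Define
$$
w_j(z)=1+\mathrm izb_j-z^2(b_j^2-Eb_j^2),\qquad D=1+{\rm Re}\int\prod_{j=1}^dw_j(z)\,d\nu(z).
$$
For real $|y|\le1$, we have $|1+\mathrm iy-y^2|^2=1-y^2+y^4\le1$. Hence $|w_j(z)|\le1+z^2Eb_j^2$ on $I$, and the product is bounded by $e^{z^2}$. By (9), $|D-1|\le\epsilon_{\max}/2$.

Let $S$ be a set of at most $k$ coordinates. Each $w_j(z)$ has mean one, and $\prod_{j\in S}w_j(z)$ is a polynomial of degree at most $2k$ that equals one at zero. By independence and (9),
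$$
E\big[D\mid X^{(j)},j\in S\big]=\prod_{j\in S}\big(1+hb_j+h^2(b_j^2-Eb_j^2)\big).
$$
Taking $S$ empty shows that $dP'=D\,dP$ is a probability measure. The general case shows that it is $k$-wise independent.

**Step 3: the mean.** Lemma 4 gives $\sum_jE\xi_jb_j\ge\tau$ and
$$
\sum_jE|\xi_j|b_j^2\le4\kappa+\sum_jE|\gamma_j|\le8\kappa\le2\tau.
$$
Therefore
$$
\theta(P')-\theta(P)=\sum_jE\big[\xi_j(hb_j+h^2b_j^2)\big]\ge h\tau-2h^2\tau\ge h\tau/2.\qquad∎
$$

## Appendix D. Additional Lemmas

In both lemmas, $\eta\le0.01$, $v\ge\eta^{-3}$ is an integer, and $|Y_j|\le\eta$. We write $m_j=EY_j$, $V=\sum_jEY_j^2$, $M=\prod_j(1+Y_j)$ and $\Pi=\prod_j(1+m_j)$.

**Lemma 7.** *If the $Y_j$ are independent, $V\le(1+\eta)v$ and $K=e^{(1/2+4\eta)v}$, then $E(M\wedge K)\ge(1-\eta)(\Pi\wedge2)$.*

*Proof.* Let $W_j=(1+Y_j)/(1+m_j)$ and $W=\prod_jW_j=M/\Pi$. We have $EW_j=1$, $W_j\ge(1-\eta)/(1+\eta)$ and ${\rm Var}(W_j)\le EY_j^2/(1-\eta)^2$. Taylor's formula at 1 gives
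$$
EW_j^{1+\eta}\le1+\frac{\eta(1+\eta)^2}{2(1-\eta)^3}EY_j^2.
$$
Since $(1+\eta)^3/(1-\eta)^3\le1+7\eta$, it follows that $EW^{1+\eta}\le e^{\eta(1+7\eta)v/2}$. Hence
$$
E\big[W\mathbb 1\{W>K/2\}\big]\le(2/K)^\eta EW^{1+\eta}\le2e^{-\eta^2v/2}\le\eta.
$$
So $E(W\wedge(K/2))\ge1-\eta$. The claim follows from $M\wedge K\ge(\Pi\wedge2)(W\wedge(K/2))$. ∎

**Lemma 8.** *Let $q=20v$. If the $Y_j$ are $q$-wise independent, $V\le2v$ and $|\sum_jm_j|\le2v$, then $|E(M\wedge e^q)-\Pi|\le\eta^2$.*

*Proof.* Let $p(x)=\sum_{i<q}x^i/i!$. For all real $x$,
$$
|e^x\wedge e^q-p(x)|\le(q+1)x^q/q!.\tag{10}
$$
For $x\le0$, this follows from Taylor's formula, as $q$ is even. For $0\le x\le q$, bound the remaining series by a geometric one with ratio $q/(q+1)$. For $x>q$, use $p(x)\le qx^q/q!$ and $e^q-p(x)\le e^q-p(q)\le(q+1)q^q/q!$.

Let $T=\sum_j\log(1+Y_j)$, and let $\widetilde T$ be the same sum formed from independent copies of the individual $Y_j$. The two have equal moments up to order $q$, and $Ee^{\widetilde T}=\Pi$. By (10),
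$$
|E(M\wedge e^q)-\Pi|\le(q+2)\sum_{i\ge q}\frac{E|\widetilde T|^i}{i!}\le(q+2)2^{-q}Ee^{2|\widetilde T|}.
$$
For $|y|\le0.01$, we have $(1+y)^{\pm2}\le1\pm2y+4y^2$. Hence $Ee^{\pm2\widetilde T}\le\exp(2|\sum_jm_j|+4V)\le e^{12v}$. The error is therefore at most
$$
2(20v+2)\,2^{-20v}e^{12v}\le e^{-v}\le\eta^2.\qquad∎
$$
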